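# Phantom Evidence in Deep Evidential Regression: A Noise Threshold and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Evidential Regression (DER) splits predictive variance into aleatoric and epistemic parts through an evidence strength $\nu$. With softplus-affine heads on fixed features, $\nu$ is identifiable unless the evidence and scale heads are both constant. We ask what DER reports in and near this homoscedastic case, where every $\nu$ can reproduce the true predictive law. The answer depends on the noise level $C=\beta(1+\nu)/\nu$. Under a slowly growing bound on the weights, the maximum likelihood estimate of $\nu$ converges to a positive constant exactly when $C>3$. We compute this constant, the $n^{-1/6}$ rate and the limit law. The constant depends only on $C$, and it always labels more than 63% of the variance as epistemic. It also governs the infinite-data fit under generic weak heteroscedasticity, where the fitted heads are identifiable. A Gaussian-prior posterior concentrates on it exactly when $C>3$ and there are at least two features. In multivariate DER, it changes with the gauge. An evidence estimate can therefore be reproducible across independent datasets while its value is set by the output activation and the units of the target.

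## 1 Introduction

Deep Evidential Regression (Amini et al., 2020) predicts the parameters $(\gamma,\nu,\alpha,\beta)$ of a Normal-Inverse-Gamma distribution. It reports the fraction $1/(1+\nu)$ of the predictive variance as epistemic. The Student-$t$ likelihood, however, involves $\nu$ and $\beta$ only through the product $\beta(1+\nu)/\nu$ (Meinert et al., 2023; Jürgens et al., 2024).

Anonymous (2026, Theorem 3.3) showed that the usual output layer almost removes this ambiguity. If $\nu$ and $\beta$ are softplus-affine functions of fixed features, their product determines both, unless both are constant. In the constant case, a whole curve of parameters gives the same predictive law. We call this curve the *orbit*.

That theorem does not say where a fitted model lands on the orbit. Since all its points are equally correct, one would expect the answer to vary from one dataset to the next. We show that above a sharp noise threshold the likelihood selects one point, and we call its evidence the *phantom evidence* $\nu^\dagger$. Near that point the heads can fit a cubic pattern in the residuals, while elsewhere on the orbit they can fit only a quadratic one.

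The contributions are:

- **A deterministic limit for an unidentified parameter.** For $C>3$ and essentially any homoscedastic noise law, the fitted evidence converges to the root $\nu^\dagger(C)<0.584$ of an explicit equation. The threshold is sharp (Proposition 3.1 and Theorem 3.2).
- **Persistence under identifiability.** Under generic heteroscedasticity of size $\epsilon$, the population fit is identifiable. Its evidence differs from $\nu^\dagger$ by a term of order $\epsilon^{1/3}$ (Theorem 3.3).
- **Posterior concentration and gauge dependence.** We determine exactly when a Gaussian-prior posterior concentrates on $\nu^\dagger$ (Theorem 3.4). In multivariate DER, the trace and determinant gauges select different values on the same data (Corollary 3.5).

Section 2 gives the setting and prior work, and Section 3 states the results. The appendices contain the full proofs.

## 2 Problem and Prior Work

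### 2.1 DER parameterization

Let $Z=\phi(X)\in\mathbb R^k$ be fixed features. We assume that $Z$ is bounded and has a Lebesgue density that is positive almost everywhere on some nonempty open set. Write $s(x)=\log(1+e^x)$ and $c(\nu)=(1+\nu)/\nu$. For $\theta=(u,d,w,b)\in\mathbb R^{2k+2}$, put
$$\nu_\theta(z)=s(u^\top z+d),\qquad \beta_\theta(z)=s(w^\top z+b),\qquad \eta_\theta=\log\big(c(\nu_\theta)\beta_\theta\big).$$
Unless stated otherwise, $\gamma$ is known and $\alpha>1$ is a fixed constant. Up to an additive constant, the log-likelihood of $(x,y)$ is $\ell\big(\eta_\theta(z);(y-\gamma(x))^2/2\big)$, where
$$\ell(\eta;R)=-p\eta-m\log(1+Re^{-\eta}),\qquad p=\tfrac12,\quad m=\alpha+\tfrac12. \tag{1}$$
No evidence regularizer is used.

### 2.2 Noise regimes and estimation target

We observe $n$ independent copies of $(X,Y)$, where
$$Y=\gamma(X)+e^{\epsilon f(X)/2}\,\xi .$$
Here $\epsilon\ge0$, $f$ is bounded and measurable, and $\xi$ is independent of $X$. We assume only that $R=\xi^2/2$ is almost surely positive and is not constant. The case $\epsilon=0$ is homoscedastic.

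The *noise level* $C$ is the unique solution of $\mathbb E[R/(R+C)]=p/m$. It is the best constant value of $c(\nu)\beta$ when $\epsilon=0$. If $\xi$ follows the DER predictive with constant parameters $(0,\nu^*,\alpha,\beta^*)$, we call the noise *well specified*. In that case $C=c(\nu^*)\beta^*=(\alpha-1)\operatorname{Var}\xi$. The orbit is
$$\{\theta:\ u=w=0,\ \ c(s(d))\,s(b)=C\}.$$

Let $\hat\theta$ be any measurable maximizer of the likelihood over $|\theta|\le T$, and put $\hat\nu=\nu_{\hat\theta}$. By $n=\infty$ we mean that the expected log-likelihood ratio is maximized. Limits are taken as
$$r:=\epsilon+n^{-1/2}\to0,\qquad 1\le T=o(\log(1/r)).$$
The bound $T$ may thus be fixed or grow slowly.

**Notation.** $\mathcal P$ is the space of polynomials in $z$ of degree at most three, with the $L^2(P_X)$ norm $\|\cdot\|$. The subspace of affine functions is $\mathcal A$. We write $\Pi$ for orthogonal projection onto $\mathcal P$, and $G$ for a standard Gaussian vector in $\mathcal P$. The norm $\|\cdot\|_\infty$ is taken over the support of $Z$. With derivatives in $\eta$, put
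$$I=-\mathbb E\,\ell''(\log C;R),\qquad J=\mathbb E[\ell'(\log C;R)^2],\qquad \sigma=\sqrt J/I .$$

### 2.3 Prior work and positioning

Table 1 compares the closest results with those proved here.

*Table 1: Results on estimating an unidentified parameter.*

| Work or result | Setting | Conclusion |
|---|---|---|
| Jürgens et al. (2024) | Unrestricted evidential outputs | The evidence is not identified |
| Anonymous (2026) | Softplus-affine heads | It is identified unless both heads are constant |
| Redner (1981) | Unidentified parametric models | The estimator approaches the set of true parameters |
| Phillips (1989); Andrews & Cheng (2012) | Partial or weak identification | Unidentified coordinates have random limits |
| Theorems 3.2 and 3.3 | On and near the orbit, $C>3$ | The evidence has an explicit deterministic limit |
| Theorem 3.4 | Gaussian prior, all $C$ and $k$ | The posterior concentrates iff $C>3$ and $k\ge2$ |

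**The evidential orbit.** The closest work is Anonymous (2026). Besides proving identifiability, they find numerically that the Fisher information is singular at constant heads. Their experiments also show that a stable estimate need not be accurate. Other work selects a point on the orbit by adding something to the likelihood, such as a divergence from a reference prior (Wang, 2026a) or repeated measurements (Wang, 2026b). Here the unpenalized likelihood makes the selection.

**Singular likelihoods.** We use the reduction of maximum likelihood to projection onto a cone, due to Chernoff (1954) and developed for singular models by Drton (2009). Rotnitzky et al. (2000) obtain rates such as $n^{-1/6}$ in *identifiable* models with singular information. Goffinet et al. (1992) show that normal mixtures behave exceptionally at a special value of a *known* mixing weight. In our problem, the parameter with a special value is estimated and unidentified, and the estimate converges to that value.

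**Posteriors without identifiability.** Posterior uncertainty often persists along unidentified directions; see Rügamer (2026) for neural networks. The principle that a posterior favors the most singular true parameters is due to Watanabe (2009), and Rousseau & Mengersen (2011) analyze such selection in overfitted mixtures. Theorem 3.4 locates the most singular point for DER and decides when it dominates.

## 3 Theory

### 3.1 Scalar phantom evidence

Let $\psi(x)=x/(e^x-1)$. Near a point of the orbit, the slopes of the two heads can cancel in $\eta_\theta$. What remains is a quadratic whose coefficient is proportional to
$$K=2\nu+\psi\!\Big(\frac{C\nu}{1+\nu}\Big)-(1+\nu)\,\psi(\nu). \tag{2}$$

**Proposition 3.1** (Noise threshold). *If $C\le3$, then $K>0$ for every $\nu>0$. If $C>3$, then $K$ has exactly one positive zero $\nu^\dagger(C)$, and $\partial_\nu K>0$ there. The map $C\mapsto\nu^\dagger(C)$ is an increasing bijection from $(3,\infty)$ onto $(0,\nu_\infty)$, where $\nu_\infty=0.583\ldots$ is the positive solution of $2e^\nu=\nu+3$.*

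Some rounded values are:

| $C$ | $\downarrow3$ | 4 | 6 | 12 | $\uparrow\infty$ |
|---|---|---|---|---|---|
| $\nu^\dagger(C)$ | 0 | 0.16 | 0.36 | 0.55 | 0.58 |
| Epistemic share $1/(1+\nu^\dagger)$ | 100% | 86% | 73% | 64% | 63% |

For $C>3$, let $\theta^\dagger$ be the point of the orbit with evidence $\nu^\dagger$, and put
$$\varrho=\Big(\frac{6\nu^2(1+\nu)^2}{\partial_\nu K}\Big)^{1/3}\bigg|_{\nu=\nu^\dagger}.$$
The limit laws involve the least-squares problem
$$\min_{l,\lambda\in\mathcal A}\|H-l-\lambda^3\|,\qquad H\in\mathcal P .$$
For $H$ outside a closed Lebesgue-null set $\mathcal N\subset\mathcal P$, this problem has a unique solution, and the optimal $\lambda$ is nonconstant (Lemma A.2). We denote it by $\lambda_H$.

**Theorem 3.2** (Homoscedastic noise). *Let $\epsilon=0$ and $n\to\infty$.*

*(a) If $C>3$ and $T\ge|\theta^\dagger|+1$, then, in distribution with respect to $\|\cdot\|_\infty$,*
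$$n^{1/6}\big(\hat\nu-\nu^\dagger(C)\big)\ \Longrightarrow\ \varrho\,\lambda_{\sigma G}.$$

*(b) If $C\le3$ and $T\to\infty$, then $\liminf_n\Pr(\|\hat\nu\|_\infty<\delta)\ge\frac12$ for every $\delta>0$. In particular, $\hat\nu$ has no positive deterministic limit.*

*(c) Suppose that $C>3$, the noise is well specified, and $\gamma$ is affine in $z$. Fit all four heads, with $\gamma\in\mathcal A$ and $\alpha\in1+s(\mathcal A)$. Let the parameters range over a fixed compact set whose interior contains the true $\gamma,\alpha$ parameters paired with $\theta^\dagger$. Then the conclusion of (a) holds unchanged.*

Under (a), fits to independent datasets agree up to $O_P(n^{-1/6})$. Yet the same data could have been generated with any value of $\nu^*$. The next result shows that the effect requires neither exact homoscedasticity nor sampling error.

**Theorem 3.3** (Weak heteroscedasticity). *Let $C>3$, $T\ge|\theta^\dagger|+1$ and $\Pi f\notin\mathcal N$. For $n=\infty$, as $\epsilon\downarrow0$,*
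$$\big\|\hat\nu-\nu^\dagger(C)-\epsilon^{1/3}\varrho\,\lambda_{\Pi f}\big\|_\infty=o(\epsilon^{1/3}).$$
*The same holds in probability for finite $n$ if $n\epsilon^2\to\infty$.*

The condition on $f$ holds on an open dense set of bounded functions. Since $\lambda_{\Pi f}$ is nonconstant, the fitted heads satisfy the identifiability theorem of Anonymous (2026). Their evidence is nevertheless fixed by $C$ to leading order. It also varies across inputs by order $\epsilon^{1/3}$, although the noise scale varies only by order $\epsilon$.

This is consistent with recovery under realizability. Near any other point of the orbit, the heads produce only perturbations whose leading direction lies in $\mathcal N$.

*Proof sketch.* Near a point of the orbit where $K\ne0$, the function $\eta_\theta$ is approximately affine plus a multiple of the square of a linear form. Near $\theta^\dagger$,
$$\eta_\theta\approx\text{affine}+\big((\nu_\theta-\nu^\dagger)/\varrho\big)^3 .$$
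Modulo affine functions, multiples of squares are limits of such cubes. The rest of the orbit therefore contributes only the boundary of the cone available at $\theta^\dagger$. Maximum likelihood asymptotically projects $\epsilon\Pi f+n^{-1/2}\sigma G$ onto this cone, and almost no vector projects onto that boundary. Full proofs are in Appendices A and B. □

### 3.2 Posterior concentration

The Bayesian counterpart needs no bound on the weights.

**Theorem 3.4** (Posterior dichotomy). *Let $\epsilon=0$ and let the noise be well specified. Let $\pi_n$ be the posterior under any nondegenerate Gaussian prior $\pi$ on $\mathbb R^{2k+2}$.*

*(a) If $C>3$ and $k\ge2$, then $\pi_n(\|\nu_\theta-\nu^\dagger\|_\infty>\delta)\to0$ in probability for every $\delta>0$. If $k\ge3$, this holds for every sequence $\delta=\delta_n$ with $n^{1/6}\delta_n\to\infty$.*

*(b) If $C\le3$ or $k=1$, then for each $z$ the posterior law of $\nu_\theta(z)$ converges in distribution to a law with a positive density on $(0,\infty)$. For $C\le3$, this law is nonrandom.*

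In case (a), equal-tailed credible intervals for the evidence have asymptotic coverage zero at every generating value $\nu^*\ne\nu^\dagger(C)$, even though the model is correct.

*Proof sketch.* Set aside $k+1$ regular coordinates. Away from $\theta^\dagger$, the parameters with $\|\eta_\theta-\log C\|\le n^{-1/2}$ occupy a volume of order $n^{-k/4}$. The $n^{-1/6}$-neighborhood of $\theta^\dagger$ contributes $n^{-(k+1)/6}$, which is larger when $k>2$. At $k=2$, the intermediate scales supply a factor $\log n$. The full proof is in Appendix C. □

### 3.3 Multivariate gauge dependence

For targets in $\mathbb R^N$, Anonymous (2026) writes the prior scale matrix as a scalar amplitude times a shape $S$ with $g(S)=1$. The *gauge* $g$ is positive and homogeneous of degree one. Take $\kappa=\nu_\theta$ as the evidence and $\beta_\theta$ as the amplitude. The predictive is then multivariate Student-$t$, with $\nu_t$ degrees of freedom and scale matrix $e^{\eta_\theta}S/\nu_t$.

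**Corollary 3.5** (The gauge sets the limit). *Let the noise be independent of $X$ and multivariate Student-$t$, with $\nu_t$ degrees of freedom and scale matrix $\Sigma$. Fix the location, $\nu_t$ and $S=\Sigma/g(\Sigma)$ at their true values. Then Theorems 3.2(a,b) and 3.4 hold for $\kappa$, with $C=\nu_t\,g(\Sigma)$.*

*Proof.* The log-likelihood has the form (1), with $R=\xi^\top S^{-1}\xi$, $p=N/2$ and $m=(\nu_t+N)/2$. The proofs of these statements apply to any $m>p>0$. The true value of $e^\eta$ is $\nu_tg(\Sigma)$. □

For example, take $\nu_t=4$ and $\Sigma=\begin{pmatrix}5&2\\2&1\end{pmatrix}$. The gauge $\operatorname{tr}(S)/2$ gives $C=12$, while $\det(S)^{1/2}$ gives $C=4$. Both fits converge to the true predictive law. The first reports 64% of the covariance as epistemic, and the second reports 86%.

## 4 Conclusion

Above the noise level $C=3$, softplus heads resolve the evidential ambiguity in favor of the point where their curvatures cancel. Maximum likelihood selects this point, as does the population fit under generic weak heteroscedasticity. So does the posterior when $k\ge2$. Multiplying the target by $t$ multiplies $C$ by $t^2$, so a choice of units can produce any limit in $(0,\nu_\infty)$. Agreement across datasets and narrow credible intervals therefore do not show that the evidence has been learned.

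**Limitations and open questions.** The results are asymptotic, the rates are slow, and we report no experiments. We treat exact optimizers and posteriors on bounded, fixed features, so finite training budgets and the evidence regularizer are not covered. For $C\le3$, we describe the maximizer only on an event of limiting probability at least one half.

We make no claim about the global maximizer without a weight bound. Along $u=w$, $b=d+\log C$, $d\to-\infty$, one has
$$\eta_\theta-\log C=\tfrac{3-C}{2}\,e^{d+u^\top z}+O(e^{2d}),$$
so further directions become available once $|d|$ is of order $\log(1/r)$. Which of these regions gradient descent reaches is open.

## References

A. Amini, W. Schwarting, A. Soleimany, and D. Rus. Deep evidential regression. *NeurIPS*, 2020.

D. W. K. Andrews and X. Cheng. Estimation and inference with weak, semi-strong, and strong identification. *Econometrica*, 80, 2012.

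Anonymous. Identifiability in deep evidential regression: Scalar boundaries and a multivariate gauge. Submission to ICLR 2027, 2026.

H. Chernoff. On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25, 1954.

M. Drton. Likelihood ratio tests and singularities. *Annals of Statistics*, 37, 2009.

B. Goffinet, P. Loisel, and B. Laurent. Testing in normal mixture models when the proportions are known. *Biometrika*, 79, 1992.

M. Jürgens, N. Meinert, V. Bengs, E. Hüllermeier, and W. Waegeman. Is epistemic uncertainty faithfully represented by evidential deep learning methods? *ICML*, 2024.

N. Meinert, J. Gawlikowski, and A. Lavin. The unreasonable effectiveness of deep evidential regression. *AAAI*, 2023.

P. C. B. Phillips. Partially identified econometric models. *Econometric Theory*, 5, 1989.

R. Redner. Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Annals of Statistics*, 9, 1981.

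A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli*, 6, 2000.

J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B*, 73, 2011.

D. Rügamer. On the epistemic uncertainty of overparametrized neural networks. arXiv:2605.25234, 2026.

G. Wang. ELVAE: Evidential learning-based variational autoencoder for uncertainty-aware generation. arXiv:2608.10398, 2026a.

G. Wang. PEEL: Physics-enabled evidential learning for identifiable uncertainty in CT imaging. arXiv:2609.29599, 2026b.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

## A Full proofs: geometry of the heads

Throughout, $L$ denotes a large constant that is independent of $n,\epsilon,T,\theta$ and may change between occurrences. We write $U\preceq V$ for $U\le e^{LT}V$. Our assumption on $T$ gives $e^{LT}=r^{-o(1)}$.

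Choose a set $E$ of positive measure on which the density of $Z$ is bounded away from zero. Translate the features so that $0$ is a Lebesgue density point of $E$. This acts on $\theta$ by a linear map of determinant one that fixes the orbit pointwise. It preserves Gaussianity of priors and changes norms by at most a constant factor, which affects none of the estimates below. Fix $D$ with $|Z|\le D$, and put $\mathbb D=\{z\in\mathbb C^k:\max_j|z_j|\le2D\}$.

**Coordinates.** Let $A=\log s$ and $B=\log\frac{s}{1+s}$. These are increasing bijections from $\mathbb R$ onto $\mathbb R$ and $(-\infty,0)$, with
$$A'=\frac{1-e^{-s}}s\ge\frac1{1+s},\qquad B'=\frac{A'}{1+s}\ge\frac1{(1+s)^2}. \tag{3}$$
Put
$$h_\theta(z)=\eta_\theta(z)-\log C=A(w^\top z+b)-B(u^\top z+d)-\log C .$$
We use the global smooth coordinates
$$\tau=B(d),\qquad v=B'(d)u,\qquad a_0=A(b)-\tau-\log C,\qquad a=A'(b)w-v .$$
The orbit is the set where $a_0$, $a$ and $v$ vanish. Writing $\nu=s(d)$, we have $e^\tau=\nu/(1+\nu)$ and $d\nu/d\tau=\nu(1+\nu)$.

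Regard $A_j=A^{(j)}/(A')^j$ as a function of the value of $A$, and define $B_j$ likewise. Then $A_j'=A_{j+1}-jA_2A_j$, and the same identity holds for $B$. Set
$$K(\tau)=A_2(\tau+\log C)-B_2(\tau),\qquad M(\tau)=A_3(\tau+\log C)-B_3(\tau).$$
Logarithmic differentiation in (3) gives
$$A_2(\tau+\log C)=\psi(Ce^\tau)-1,\qquad B_2(\tau)=(1+\nu)\psi(\nu)-2\nu-1 .$$
So $K$ agrees with (2). The identity for $A_2'$ and $B_2'$ gives
$$M=K'+2(A_2+B_2)K, \tag{4}$$
where $A_2$ is evaluated at $\tau+\log C$.

**Proof of Proposition 3.1.** Let $\chi(x)=(1-\psi(x))/x$. Then $K=e^\tau F(\nu)$, where
$$F(\nu)=1+\nu+(1+\nu)^2\chi(\nu)-C\chi\!\Big(\frac{C\nu}{1+\nu}\Big).$$
The number $\chi(x)$ is the mean of the density proportional to $e^{-xt}$ on $t\in[0,1]$, and $-\chi'(x)$ is its variance. Hence $\chi(0+)=\frac12$ and $0<-\chi'<\chi$. Also $\chi+x\chi'=-\psi'>0$. It follows that
$$\big((1+\nu)^2\chi\big)'=(1+\nu)\big[(\chi+\chi')+(\chi+\nu\chi')\big]>0 .$$
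Thus $F'>1$ and $F(0+)=(3-C)/2$. This proves the assertions about zeros, and shows that $\nu^\dagger\le(C-3)/2$.

The zero is simple, so it depends continuously on $C$. For fixed $\nu$, expression (2) decreases strictly in $C$ to $2\nu-(1+\nu)\psi(\nu)$, which has the sign of $2e^\nu-\nu-3$. Hence $\nu^\dagger$ increases strictly from $0$ to $\nu_\infty$. □

Set $\nu^\dagger=0$ when $C\le3$. The inequality $F'>1$ then gives, for all $C$,
$$|K(\tau)|\ge e^\tau|\nu-\nu^\dagger|. \tag{5}$$
For $C>3$, let $\tau^\dagger$ correspond to $\nu^\dagger$. By (4), $M^\dagger:=M(\tau^\dagger)=K'(\tau^\dagger)>0$. Using $M$ near $\tau^\dagger$ and (5) elsewhere, we obtain
$$1\preceq|K|+|M|\qquad\text{for }|\theta|\le T. \tag{6}$$

**Taylor estimates.** On the strip $|\operatorname{Im}x|\le1$ we have $\operatorname{Re}e^x\ge|e^x|/2$. Therefore $\operatorname{Re}s(x)\ge\frac13\min(1,|e^x|)$ and $|s'(x)|\le\min(1,|e^x|)$. So $A$ and $B$ are holomorphic on the strip, with $|A'|,|B'|\le3$. By Cauchy's estimate, each higher derivative is bounded on $|\operatorname{Im}x|\le\frac12$.

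Together with (3), this has three consequences:

- $h_\theta$ is $L$-Lipschitz in $\theta$ on the support of $Z$.
- $A_2,A_3,A_4$ are bounded on $(-\infty,\log C+1]$.
- $|M|\le LT^6$ for $|\theta|\le T$.

The cubic Taylor polynomial of $h_\theta$ at $0$ is
$$P_\theta=a_0+a^\top z+\sum_{j=2}^3\frac1{j!}\Big[A_j(\tau+\log C+a_0)\big((v+a)^\top z\big)^j-B_j(\tau)(v^\top z)^j\Big]. \tag{7}$$
Define
$$q_\theta=a_0+a^\top z+\tfrac12K(\tau)(v^\top z)^2+\tfrac16M(\tau)(v^\top z)^3 .$$
By equivalence of norms on $\mathcal P$,
$$\|q_\theta\|\asymp|a_0|+|a|+|K||v|^2+|M||v|^3. \tag{8}$$
If $|\theta|\le T$ and $|a_0|\le1$, then (7) gives $\|P_\theta-q_\theta\|\preceq(|a_0|+|a|)(|a|+|v|)$. If in addition $|u^\top z|,|w^\top z|\le\frac12$ on $\mathbb D$, Taylor's theorem gives
$$\sup_{\mathbb D}|h_\theta-q_\theta|\preceq(|a_0|+|a|)(|a|+|v|)+(|a|+|v|)^4. \tag{9}$$

**Lemma A.1** (Normal form). *There is a constant $L_0$ such that $|\theta|\le T$ and $\|h_\theta\|\le e^{-L_0T}$ imply*
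$$\|q_\theta\|\le2\|h_\theta\|,\qquad |u|+|w|\preceq\|q_\theta\|^{1/3},\qquad \sup_{\mathbb D}|h_\theta-q_\theta|\preceq\|q_\theta\|^{4/3}.$$

*Proof.* There is a constant $L_k$ such that every cubic $P$ satisfies $\sup_VP^2\le L_k|V|^{-1}\int_VP^2$ on every ball $V$. Take $V=\{|z|\le\rho\}$. For small $\rho$, the set $V\setminus E$ has volume at most $|V|/(2L_k)$, so
$$\sup_VP^2\le2L_k|V|^{-1}\int_{V\cap E}P^2 .$$
For real $z$ we have $|h_\theta-P_\theta|\le LT^4|z|^4$. Hence every coefficient of $P_\theta$ is at most
$$L\rho^{-3}\big(\rho^{-k/2}\|h_\theta\|+T^4\rho^4\big).$$
Choose $\rho=\|h_\theta\|^{2/(k+8)}$, or let $\rho\to0$ if $h_\theta=0$. Then $\|P_\theta\|\preceq\rho$, and in particular $|a_0|+|a|\preceq\rho$. For large $L_0$, this gives $|a_0|\le1$ and then $\|q_\theta\|\preceq\rho$.

Since $|v|\le3T$, equations (6) and (8) give $|v|^3\preceq\|q_\theta\|$. By (3), $|u|+|w|\preceq\|q_\theta\|^{1/3}$. For large $L_0$, estimate (9) therefore applies, and its right side is $\preceq\|q_\theta\|^{4/3}$. After a further increase of $L_0$, the resulting bound is at most $\|q_\theta\|/2$. This gives $\|q_\theta\|\le2\|h_\theta\|$. □

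Every $q_\theta$ lies in the cone
$$\mathcal T=\{l+y_2(e^\top z)^2+y_3(e^\top z)^3:\ l\in\mathcal A,\ |e|=1,\ y_2,y_3\in\mathbb R\},$$
which is closed because the unit sphere is compact. Its elements with $y_3\ne0$ are exactly the polynomials $l+\lambda^3$ with $l,\lambda\in\mathcal A$ and $\lambda$ nonconstant. For these, the cubic part determines the slope of $\lambda$, and the quadratic part then determines its intercept.

**Lemma A.2** (Generic projections are cubes). *There is a closed null set $\mathcal N\subset\mathcal P$ such that each $H\notin\mathcal N$ has a unique nearest point in $\mathcal T$, and this point has $y_3\ne0$.*

*Proof.* The squared distance to a closed set is locally Lipschitz, so it is differentiable almost everywhere. At a point $H$ of differentiability, its gradient equals $2(H-q)$ for every nearest point $q$. This gives uniqueness almost everywhere.

Suppose that a nearest point is $q=l+y_2(e^\top z)^2$. If $y_2=0$, then $\mathcal T$ contains the line through $q$ in every direction $(e'^\top z)^j$ with $0\le j\le3$. These directions span $\mathcal P$, so $H=q\in\mathcal A$.

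If $y_2\ne0$, then $q$ lies in the smooth manifold $\mathcal M\subset\mathcal T$ of quadratics with rank-one Hessian. The vector $H-q$ is orthogonal to the tangent space of $\mathcal M$ at $q$. It is also orthogonal to $(e^\top z)^3$, which has degree three and so is not tangent to $\mathcal M$. The pairs $(q,H-q)$ satisfying these conditions form a vector bundle over $\mathcal M$ of total dimension $\dim\mathcal P-1$. Its image under addition is null.

The exceptional set is therefore null. It is semialgebraic by the Tarski–Seidenberg theorem, so its closure $\mathcal N$ is also null. □

## B Full proofs: maximum likelihood

Write $\ell_i(x)=\ell(\log C+x;R_i)$, where $R_i=\xi_i^2/2$, and put $f_i=f(X_i)$. The first three derivatives of $\ell_i$ are uniformly bounded, $\ell_i''<0$, and $\mathbb E\,\ell_i'(0)=0$. The average log-likelihood ratio against the orbit is
$$\Lambda(\theta)=\frac1n\sum_i\big[\ell_i(h_\theta(Z_i)-\epsilon f_i)-\ell_i(-\epsilon f_i)\big].$$
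Define $W_n\in\mathcal P$ by $\langle W_n,q\rangle=I^{-1}n^{-1/2}\sum_i\ell_i'(0)q(Z_i)$. By the central limit theorem, $W_n\Rightarrow\sigma G$. For $n=\infty$, averages become expectations and $W_n=0$. Put
$$H_n=\frac{\epsilon\Pi f+n^{-1/2}W_n}r,\qquad Q(q)=\frac I2\big(\|H_n\|^2-\|H_n-q\|^2\big),$$
$$\bar q_\theta=q_\theta/r,\qquad \Omega=\{\theta:\ |\theta|\le T,\ \|h_\theta\|\le r^{1/3}\}.$$

**Lemma B.1** (Likelihood expansion). *With probability tending to one, $\Lambda\le-r^{3/4}$ on $\{|\theta|\le T\}\setminus\Omega$. Uniformly on $\Omega$,*
$$r^{-2}\Lambda(\theta)=Q(\bar q_\theta)+o_P(1)\big(\|\bar q_\theta\|+\|\bar q_\theta\|^2\big). \tag{10}$$

*Proof.* The summands of $\Lambda$ are bounded by $LT$ and are $L$-Lipschitz in $\theta$. Apply Hoeffding's inequality on a $1/n$-net with at most $(LTn)^{2k+2}$ points. With probability tending to one,
$$\sup_{|\theta|\le T}|\Lambda-\mathbb E\Lambda|\le n^{-2/5}\le r^{4/5}.$$
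Concavity and $I>0$ give $\mathbb E[\ell_i(x)-\ell_i(0)]\le-\min(x^2,|x|)/L$. Since $\|h_\theta\|_\infty\le LT$, we get
$$\mathbb E\Lambda(\theta)\le-\|h_\theta\|^2/(LT)+L\epsilon .$$
These two bounds prove the first assertion.

On $\Omega$, Lemma A.1 gives $\|q_\theta\|\le2r^{1/3}$ and $\sup_{\mathbb D}|h_\theta-q_\theta|=o(1)\|q_\theta\|$. With $h=h_\theta(Z_i)$, the $i$th summand of $\Lambda$ is
$$\ell_i'(0)h+\ell_i''(0)\big(\tfrac12h^2-\epsilon f_ih\big)+O\big(|h|(|h|+\epsilon)^2\big). \tag{11}$$
After averaging and dividing by $r^2$, the last term is within the error in (10). So is the cost of replacing $h_\theta$ by $q_\theta$ in the second term. The law of large numbers, applied to a basis of $\mathcal P$, then replaces the average of the second term by $I(\epsilon\langle\Pi f,q_\theta\rangle-\frac12\|q_\theta\|^2)$.

For the first term, expand $h_\theta-q_\theta$ in monomials $z^j$, $j\in\mathbb N_0^k$. Cauchy's estimate gives
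$$\Big|\frac1n\sum_i\ell_i'(0)(h_\theta-q_\theta)(Z_i)\Big|\le\sup_{\mathbb D}|h_\theta-q_\theta|\ \sum_j(2D)^{-|j|}\Big|\frac1n\sum_i\ell_i'(0)Z_i^j\Big| .$$
The sum over $j$ does not depend on $\theta$, and its expectation is at most $2^k\sqrt{J/n}\le Lr$. So $h_\theta$ may be replaced by $q_\theta$ here too, which leaves $In^{-1/2}\langle W_n,q_\theta\rangle$. □

Below we use the almost-sure representation theorem for $H_n$ and the error terms. This lets us argue along sequences on which $H_n$ converges, the $o_P(1)$ terms tend to zero, and the first assertion of Lemma B.1 eventually holds.

**Proof of Theorems 3.2(a) and 3.3.** We have $H_n\to H$, where $H=\sigma G$ in the first theorem and $H=\Pi f$ in the second. In both cases $H\notin\mathcal N$ almost surely. Let $q^*=l+\lambda_H^3$ be its nearest point in $\mathcal T$. Write $(6/M^\dagger)^{1/3}\lambda_H=\bar\tau+\bar v^\top z$, so that $\bar v\ne0$. For suitable $\bar a_0$ and $\bar a$,
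$$q^*=\bar a_0+\bar a^\top z+\tfrac12M^\dagger\bar\tau(\bar v^\top z)^2+\tfrac16M^\dagger(\bar v^\top z)^3 .$$

*Step 1: the fitted polynomial converges.* Since $\Lambda(\hat\theta)\ge\Lambda(\theta^\dagger)=0$, Lemma B.1 shows that $\hat\theta\in\Omega$ and that $\bar q_{\hat\theta}$ is bounded. Consider the competitor
$$(a_0,a,\tau,v)=\big(r\bar a_0,\ r\bar a,\ \tau^\dagger+r^{1/3}\bar\tau,\ r^{1/3}\bar v\big).$$
It tends to $\theta^\dagger$. It satisfies $\bar q_\theta\to q^*$ because $K'(\tau^\dagger)=M^\dagger$, and it lies in $\Omega$ by (9). By (10), every limit point of $\bar q_{\hat\theta}$ is at least as close to $H$ as $q^*$ is. These limit points lie in $\mathcal T$, so $\bar q_{\hat\theta}\to q^*$.

*Step 2: the evidence converges.* Comparing homogeneous parts gives
$$r^{-1}K(\hat\tau)(\hat v^\top z)^2\to M^\dagger\bar\tau(\bar v^\top z)^2,\qquad r^{-1}M(\hat\tau)(\hat v^\top z)^3\to M^\dagger(\bar v^\top z)^3. \tag{12}$$
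The second limit is nonzero and $|M|\le LT^6$, so $|\hat v|\ge r^{1/3+o(1)}$. The first limit then forces $|K(\hat\tau)|\le r^{1/3-o(1)}$. Since $e^{-\hat\tau}\preceq1$, inequality (5) gives $\hat\tau\to\tau^\dagger$.

*Step 3: the limit.* Now $M(\hat\tau)\to M^\dagger$, so the second limit in (12) gives $r^{-1/3}\hat v\to\bar v$. The first then gives $r^{-1/3}(\hat\tau-\tau^\dagger)\to\bar\tau$. Uniformly on the support of $Z$,
$$\log\frac{\hat\nu(z)}{1+\hat\nu(z)}=\hat\tau+\hat v^\top z+O(|\hat v|^2).$$
Hence
$$r^{-1/3}(\hat\nu-\nu^\dagger)\to\nu^\dagger(1+\nu^\dagger)(6/M^\dagger)^{1/3}\lambda_H=\varrho\lambda_H .$$
Finally, $r=n^{-1/2}$ in the first theorem and $r\sim\epsilon$ in the second. □

**Proof of Theorem 3.2(b).** Here $r=n^{-1/2}$ and $H_n=W_n\to H=\sigma G$. By (5), $K>0$ and $K^{-1}\preceq1$.

*Step 1: an event of probability at least one half.* Let $\mathcal T_+$ be the closed cone of polynomials $l+\frac12t^2$ with $l$ affine and $t$ linear. As in Lemma A.2, $H$ almost surely has a unique nearest point $y^*=l^*+\frac12(t^*)^2$ in $\mathcal T_+$. If $t^*=0$, then $H$ has nonpositive inner product with the component of $z_1^2$ orthogonal to $\mathcal A$. So $t^*\ne0$ with probability at least $\frac12$.

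The point $y^*$ depends only on the projection of $H$ onto the quadratics, and the remaining component of $H$ is independent of that projection. Hence $\langle H-y^*,(t^*)^3\rangle\ne0$ almost surely on $\{t^*\neq0\}$. We work on this event.

*Step 2: the next term of the expansion.* Consider $\theta\in\Omega$ with $\bar q_\theta$ bounded; as above, this includes $\hat\theta$. Then $|a_0|+|a|=O(r)$ and $|v|\preceq r^{1/2}$. By (7), on $\mathbb D$,
$$h_\theta=q_\theta+A_2\,(v^\top z)(a^\top z)+O(r^{2-o(1)}).$$
Put $l=(a_0+a^\top z)/r$, $t=(K/r)^{1/2}v^\top z$ and $y=l+\frac12t^2$. Then $h_\theta/r=y+r^{1/2}\Delta+O(r^{1-o(1)})$, where
$$\Delta=A_2K^{-1/2}\,t\,(l-l(0))+\tfrac16MK^{-3/2}t^3 .$$
Insert this in (11) and bound the remainders as in Lemma B.1, using that the sample averages over a basis have error $O_P(r)$. The total error is $O_P(r^{1-o(1)})$, so
$$n\Lambda(\theta)=Q(y)+r^{1/2}\big[I\langle H_n-y,\Delta\rangle+o_P(1)\big]. \tag{13}$$

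*Step 3: small evidence wins.* If $s(d)\ge\delta/2$, then $K$ is bounded below, $|A_2|\le1$ and $|M|\le LT^6$. So (13) is at most $\max_{\mathcal T_+}Q+O(r^{1/2}T^6)$.

Take instead $d=-T/3$, and choose $(a_0,a,v)$ so that $y$ maximizes $Q$ on $\mathcal T_+$. Then $y\to y^*$, the slopes tend to zero, and $b=d+O(1)$. By (9), this parameter lies in $\Omega$.

At this parameter, $A_2,B_2\to0$ and $K\le Le^{-T/3}$. Also $K'\ge K$, because $K=e^\tau F$ with $F$ increasing. So (4) eventually gives $M\ge K/2$, and the cubic term of $\Delta$ dominates. Replacing $t$ by $-t$ preserves $y$ and reverses the sign of $\Delta$. With the favorable sign, (13) exceeds $\max_{\mathcal T_+}Q$ by at least a positive multiple of $r^{1/2}e^{T/6}$.

Since $T\to\infty$, we eventually have $s(\hat d)<\delta/2$. Lemma A.1 gives $\hat u\to0$, so $\|\hat\nu\|_\infty<\delta$. □

**Proof of Theorem 3.2(c).** Let $\zeta_1,\zeta_2\in\mathcal A$ be the deviations of $\gamma$ and of the preactivation of $\alpha$ from their true values. Regard the log-density as a function of $(\zeta_1,\zeta_2,h)$. On compact sets, it and its derivatives up to order three are bounded by $L(1+\log(1+\xi^2))$, which has all moments. The uniform law of large numbers and identifiability of the Student-$t$ family give $\|\hat\zeta_1\|+\|\hat\zeta_2\|+\|h_{\hat\theta}\|\to0$ in probability.

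Put $(q_1,q_2,q_3)=\sqrt n\,(\zeta_1,\zeta_2,q_\theta)$. On any shrinking neighborhood of this kind, the calculation following (11) gives the total log-likelihood ratio as
$$\sum_j\langle S_j,q_j\rangle-\frac12\sum_{j,j'}\mathbf I_{jj'}\langle q_j,q_{j'}\rangle+o_P(1)\sum_j\big(\|q_j\|+\|q_j\|^2\big).$$
Here the $S_j$ are jointly asymptotically Gaussian, $S_3=IW_n$, and $\mathbf I$ is the Student-$t$ information matrix, with $\mathbf I_{33}=I$. The three scores are, respectively, odd, even and unbounded, and even and bounded. They are therefore linearly independent, so $\mathbf I$ is positive definite.

Split $q_3$ into its projection on $\mathcal A$ and a remainder $q_3^\perp$. Since $q_1,q_2\in\mathcal A$, the main term is the sum of a strictly concave quadratic in the three affine components and
$$I\langle W_n,q_3^\perp\rangle-\tfrac I2\|q_3^\perp\|^2 .$$
Because $\mathcal T+\mathcal A=\mathcal T$, the two parts are maximized separately. The second is the same as in part (a). The competitor argument of Step 1 in that proof therefore gives (12) again, and Steps 2 and 3 apply unchanged. □

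## C Full proofs: posterior concentration

**Proof of Theorem 3.4.** *Step 1: restriction to $\Omega$.* The function $\Lambda$ is $L$-Lipschitz and vanishes on the orbit. Integrating over a ball of radius $1/n$ gives
$$\int e^{n\Lambda}d\pi\ge n^{-(2k+2)}/L .$$
Take $T=L_1\sqrt{\log n}$, with $L_1$ so large that $\pi(|\theta|>T)\le n^{-(2k+3)}$. The model is well specified, so $\mathbb E\,e^{n\Lambda(\theta)}=1$. Markov's inequality shows that $\{|\theta|>T\}$ has posterior mass $O_P(1/n)$.

On the rest of the complement of $\Omega$, Lemma B.1 gives $n\Lambda\le-n^{5/8}$. Hence $\pi_n(\Omega)\to1$. On $\Omega$, Lemma A.1 gives $a_0\to0$ and $\|\nu_\theta-s(d)\|_\infty\to0$ uniformly.

*Step 2: an envelope.* The change of coordinates has a triangular Jacobian. The prior density in $(a_0,a,\tau,v)$ is therefore
$$\tilde\pi=\pi(\theta)\,\big(A'(b)B'(d)\big)^{-(k+1)} .$$
For $|a_0|\le1$, (3) bounds it by $\bar\pi(\tau):=Le^{-d^2/L}$, where $d=B^{-1}(\tau)$. By (10), with probability tending to one,
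$$-U-Ln\|q_\theta\|^2\le n\Lambda(\theta)\le U-n\|q_\theta\|^2/L\qquad\text{on }\Omega, \tag{14}$$
where $U=O_P(1)$. Define the unnormalized marginal density
$$\mu_n(\tau)=n^{(k+1)/2+k/4}\int\mathbf 1_\Omega\,e^{n\Lambda}\,\tilde\pi\ da_0\,da\,dv .$$
Substitute $(a_0,a)=n^{-1/2}(a_0',a')$ and $v=n^{-1/4}|K|^{-1/2}v'$. By (8) and (14), the integrand is at most $e^U\bar\pi\exp(-(a_0'^2+|a'|^2+|v'|^4)/L)$. Hence
$$\mu_n(\tau)\le Le^U\,\bar\pi(\tau)\,|K(\tau)|^{-k/2}. \tag{15}$$
By (5), this envelope is integrable on $(-\infty,0)$ if $C\le3$. If $C>3$, it is integrable away from $\tau^\dagger$ and has order $|\tau-\tau^\dagger|^{-k/2}$ near $\tau^\dagger$.

*Step 3: part (b).* If $C\le3$ or $k=1$, the envelope is integrable. Fix $\tau$ with $K(\tau)\ne0$, and fix $(a_0',a',v')$. The corresponding parameter eventually lies in $\Omega$, and
$$\bar q_\theta\to a_0'+a'^\top z+\tfrac12\operatorname{sgn}(K)\,(v'^\top z)^2 .$$
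Along a sequence with $H_n\to H$, dominated convergence gives
$$\mu_n(\tau)\to\tilde\pi(0,0,\tau,0)\,|K(\tau)|^{-k/2}\,\mathcal Z_{\operatorname{sgn}K(\tau)}(H).$$
The factors $\mathcal Z_\pm(H)$ are finite, positive and independent of $\tau$. By (15), the convergence also holds in $L^1$. Normalizing gives a positive limiting density for $\tau$, and hence for $\nu$. When $C\le3$, only $\mathcal Z_+$ occurs and it cancels, so the limit is nonrandom.

*Step 4: part (a).* Choose $\delta_0>0$ so that $|K|\asymp|\tau-\tau^\dagger|$ and $M\asymp1$ for $|\tau-\tau^\dagger|\le\delta_0$. For $n^{-1/6}\le|\tau-\tau^\dagger|\le\delta_0$, consider the region
$$|a_0|,|a|\le n^{-1/2},\qquad |v|\le n^{-1/4}|\tau-\tau^\dagger|^{-1/2}.$$
There $|v|\le n^{-1/6}$ and $\|q_\theta\|=O(n^{-1/2})$, so the region lies in $\Omega$ by (9). The lower bound in (14) gives $\mu_n(\tau)\ge e^{-U}|\tau-\tau^\dagger|^{-k/2}/L$. Therefore
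$$\int\mu_n\ \ge\ \frac{e^{-U}}L\times\begin{cases}\log n,&k=2,\\ n^{(k-2)/12},&k\ge3.\end{cases} \tag{16}$$
By (15), the integral of $\mu_n$ outside any fixed neighborhood of $\tau^\dagger$ is $O_P(1)$. This proves concentration for $k\ge2$.

Now let $k\ge3$ and $x_n\to\infty$. By (15), the set $|\tau-\tau^\dagger|>x_nn^{-1/6}$ contributes at most
$$Le^U\big(1+x_n^{1-k/2}\,n^{(k-2)/12}\big).$$
On the set where $|\tau-\tau^\dagger|\le\delta_0$ and $|v|>x_nn^{-1/6}$, use the upper bound in (14) and integrate first over $(a_0,a,\tau)$. This set contributes at most
$$Le^U\,n^{(k-2)/12}\int_{|v'|>x_n}|v'|^{-2}e^{-|v'|^6/L}\,dv' .$$
Both contributions are negligible compared with (16). Near $\theta^\dagger$ we have $\|\nu_\theta-\nu^\dagger\|_\infty\le L(|\tau-\tau^\dagger|+|v|)$. Since $x_n$ may grow arbitrarily slowly, the stated rate follows. □
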